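# The Cost of a Variational Principle for Nesterov's Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Nesterov's acceleration can arise from a Lagrangian without external forces. For analytic objectives, we show that its high-resolution ODE has a global regular Lagrangian in the original variables only if the objective is separable. Both the ODE and the algorithm become exact Euler-Lagrange equations once the particle is coupled to an infinite string. Our main result determines how many degrees of freedom are needed. Among the methods generated by a uniformly damped system of $m$ bodies and springs, the best worst-case convergence factor on smooth strongly convex functions with condition number $\kappa$ is
$$1-\Theta\big(\min\{m/\kappa,\ 1/\sqrt\kappa\}\big).$$
Thus order $\sqrt\kappa$ bodies are necessary and sufficient for acceleration. The non-acceleration of the heavy-ball method is the case $m=1$.

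## 1 Introduction

Momentum is the main tool for speeding up first-order methods in smooth convex minimization. On strongly convex problems with condition number $\kappa$, gradient descent needs order $\kappa$ iterations per digit of accuracy. Nesterov's accelerated gradient method (NAG) needs order $\sqrt\kappa$, which is optimal [Nesterov, 1983, 2004].

One influential explanation comes from mechanics. Su et al. [2016] found the limiting ODE of NAG. Wibisono et al. [2016] and Wilson et al. [2021] derived such ODEs from a Lagrangian, and Betancourt et al. [2018] proposed to obtain accelerated algorithms by discretizations that preserve this structure. However, the standard variational discretization gives the heavy-ball method (HB) of Polyak [1964], which does not accelerate [Goujaud et al., 2023]. What separates NAG from HB is a gradient correction, visible in the high-resolution ODEs (HR-ODEs) of Shi et al. [2022].

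Maskan et al. [2023] brought HR-ODEs into the variational picture. They left open how to change the Lagrangian so that it produces the correction, and inserted the correction as a non-conservative external force instead. Since any term can be written as a force, a basic question remains. Can an unforced Lagrangian produce an accelerated algorithm, and at what cost?

Our main contribution is an answer that is sharp up to absolute constants. We consider every method obtained by variational discretization of a uniformly damped system of $m$ bodies, with arbitrary positive masses, springs and damping, and one gradient per step. In Section 4 we prove that the best such method needs
$$\Theta\big(\kappa/m+\sqrt\kappa\big)$$
iterations per digit. No fixed number of bodies improves on the order of gradient descent, and full acceleration is reached when $m$ is of order $\sqrt\kappa$.

The other contributions are the following. Section 2 shows that the HR-ODEs have no Lagrangian in the original variables for non-separable analytic objectives. It then gives exact Lagrangians with infinitely many variables, for the HR-ODEs and for NAG itself. Section 3 proves a non-convergence criterion for arbitrary linear first-order methods, which drives our lower bound. Section 5 shows that with Nesterov's vanishing damping, no finite system even guarantees convergence.

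**Problem template and notation.** We minimize $f:\mathbb R^n\to\mathbb R$, with minimizer $x^*$. The class $\mathcal F_L$ consists of the convex functions with $L$-Lipschitz gradient, in any finite dimension. Its $\mu$-strongly convex members form $\mathcal F_{\mu,L}$, where $0<\mu<L$ and $\kappa=L/\mu$. We write $[A,B]=AB-BA$, denote Lebesgue measure by $|S|$, and identify $\mathbb C^d$ with $\mathbb R^{2d}$.

**The NAG algorithm.** From $x_0=y_0$, with step-size $0<s\le 1/L$, NAG iterates
$$y_{k+1}=x_k-s\nabla f(x_k),\qquad x_{k+1}=y_{k+1}+\beta_k(y_{k+1}-y_k).\tag{NAG}$$
The momentum $\beta_k$ is $k/(k+3)$ on $\mathcal F_L$ and constant on $\mathcal F_{\mu,L}$.

**High-resolution ODEs.** These have the form
$$\ddot X+\big(\gamma(t)I+\sqrt s\,\nabla^2f(X)\big)\dot X+b(t)\nabla f(X)=0,\qquad t\in\mathbb T.\tag{1}$$
The two instances associated with NAG in [Maskan et al., 2023] are
$$\gamma=3/t,\qquad b=1+3\sqrt s/t,\qquad \mathbb T=(0,\infty),\tag{C}$$
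$$\gamma=2\sqrt\mu,\qquad b=1+\sqrt{\mu s},\qquad \mathbb T=\mathbb R.\tag{SC}$$

## 2 Unforced Lagrangians and High-Resolution ODEs

Let $a(t)=\exp\int^t\gamma$. For $s=0$, equation (1) is the Euler-Lagrange equation of $a(t)\big(\tfrac12\|\dot X\|^2-b(t)f(X)\big)$. We look for a replacement when $s>0$.

### 2.1 The Original Variables

A *regular Lagrangian* for (1) is a smooth function $\mathcal L(X,\dot X,t)$ on $\mathbb R^n\times\mathbb R^n\times\mathbb T$, with invertible velocity Hessian, whose Euler-Lagrange equation has the same solutions as (1). It may depend on $f$ in any way. We call $f$ *separable* if it is a sum of functions of one coordinate in some orthonormal basis. The following theorem is proved in Appendix A.1.

**Theorem 2.1.** *Let $f\in\mathcal F_L$ be $C^\infty$, and consider (1) with (C) or (SC). If a regular Lagrangian exists, then*
$$\big[\nabla^2f(x),\nabla^3f(x)[v]\big]=0\qquad\text{for all }x,v\in\mathbb R^n.$$
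*If $f$ is real analytic, a regular Lagrangian exists if and only if $f$ is separable.*

For example, there is none for $f(x)=\sqrt{1+\|x\|^2}$ when $n\ge2$. In this sense the external force of Maskan et al. [2023] is unavoidable in the original variables.

### 2.2 A Particle Coupled to a String

We now add a string $\phi(t,\sigma)\in\mathbb R^n$, $\sigma\ge0$, following the model of radiation damping of Lamb [1900]. Assume that $\gamma$ and $b$ are smooth and that $b_0:=b-\sqrt s\,\gamma>0$ on $[t_0,\infty)$. This holds for (C), where $b_0=1$, and for (SC), where $b_0=1-\sqrt{\mu s}$.

Let $Z$ be a smooth positive function on $\mathbb R$ that equals $ab_0/\sqrt s$ on $[t_0,\infty)$. Define
$$\mathcal L=a(t)\Big(\tfrac12\|\dot Y\|^2-b_0(t)f\big(Y+\phi(t,0)\big)\Big)+\frac12\int_0^\infty Z(t-\sigma)\big(\|\phi_t\|^2-\|\phi_\sigma\|^2\big)\,d\sigma.\tag{2}$$

**Theorem 2.2.** *Let $f$ be $C^2$. If $(Y,\phi)$ is a $C^2$ solution of the Euler-Lagrange equations of (2) with $\phi_t+\phi_\sigma=0$ at time $t_0$, then $X=Y+\phi(\cdot,0)$ solves (1) for $t\ge t_0$. Every solution of (1) on $[t_0,\infty)$ arises in this way.*

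The proof is in Appendix A.2. The initial condition says that no wave travels toward the particle. The gradient correction is then the reaction to the waves that the particle emits.

The construction has an exact discrete counterpart. Suppose that all $\beta_k>0$. For $\beta_k=k/(k+3)$ we have $x_1=y_1$, so we relabel this point as the start. Choose positive weights $(\pi_k)_{k\in\mathbb Z}$ with $\pi_{k+1}=\pi_k/\beta_k$ for $k\ge0$, and set
$$\begin{aligned}\mathcal L_k={}&\frac{\pi_{k+1}}{2s}\|r_{k+1}-r_k\|^2-\pi_kf(r_k+\phi_{k,0})\\&+\frac1{2s}\sum_{j\ge0}\Big(\pi_{k-j}\|\phi_{k+1,j}-\phi_{k,j}\|^2-\pi_{k-j-1}\|\phi_{k,j+1}-\phi_{k,j}\|^2\Big).\end{aligned}\tag{3}$$
The discrete Euler-Lagrange equations require $\mathcal L_{k-1}+\mathcal L_k$ to be stationary in the variables at time $k$.

**Proposition 2.3.** *Start from rest, with $r_{-1}=r_0=x_0$ and $\phi_{-1,j}=\phi_{0,j}=0$. The discrete Euler-Lagrange equations of (3) have a unique solution, and $x_k=r_k+\phi_{k,0}$ is exactly the NAG sequence.*

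The proof is in Appendix A.3.

## 3 A Criterion for Non-Convergence

To rule out systems with few degrees of freedom, we need counterexamples that are uniform in the memory and coefficients of a method. Consider any *linear method*
$$x_k=x_0-\sum_{l<k}h_{kl}\nabla f(x_l),\qquad h_{kl}\in\mathbb R,\quad h_{k,k-1}\ne0.\tag{4}$$
Fix $0<\mu<L$. We say that (4) has *response* $R_\omega\in\mathbb C$ at the frequency $\omega\in(0,\pi)$ if
$$x_k^\omega=-\sum_{l<k}h_{kl}\big(\mu x_l^\omega+e^{il\omega}\big)\qquad\text{satisfies}\qquad e^{-ik\omega}x^\omega_k\to\frac{1-R_\omega}{L-\mu}.\tag{5}$$
The next theorem says that the response of a convergent method can be close to the negative real axis only on a small set. Its proof is in Appendix A.4.

**Theorem 3.1.** *Let $\tau\ge0$, and let $S\subset(0,\pi)$ be a finite union of intervals with $|S|>2\pi\tau$. Suppose that (4) has a response at every $\omega\in S$, with*
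$$\operatorname{Re}R_\omega<0,\qquad|\operatorname{Im}R_\omega|\le\tau\,|\operatorname{Re}R_\omega|.$$
*Then there are $f\in\mathcal F_{\mu,L}$ and $x_0$ for which $x_k$ does not converge to $x^*$.*

**Remark 3.1.1 (Comparison with earlier counterexamples).** The cycles of Seiler and Carrasco [2020] and Goujaud et al. [2023] come from a condition at one rational frequency. Constructions with several frequencies appear in [Kharitenko and Scherer, 2022; Pokutta and Stellato, 2026; Pasechnyuk-Vilensky and Takáč, 2026a,b]. The last two papers also add a coordinate to start from rest, as we do. What is new here is a condition that involves only the measure of $S$, whatever its location and number of components.

## 4 The Optimal Rate of Variational Methods

Let $u\in(\mathbb R^n)^m$ be the positions of $m$ bodies, with $m\times m$ matrices acting blockwise. The standard discretization of a uniformly damped mechanical Lagrangian is
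$$\mathcal L_k=\beta^{-k}\Big(\tfrac12\langle u_{k+1}-u_k,M(u_{k+1}-u_k)\rangle-\tfrac12\langle u_k,Ku_k\rangle-f(c^\top u_k)\Big).$$
Here $M\succ0$ is the mass matrix, which absorbs the step-size, $K\succeq0$ is the stiffness matrix, $c\in\mathbb R^m$ and $\beta>0$. We require the system to be free to translate: there is $\mathbf e\in\mathbb R^m$ with $K\mathbf e=0$ and $c^\top\mathbf e=1$. The discrete Euler-Lagrange equation, started from rest, is
$$M(u_{k+1}-u_k)=\beta M(u_k-u_{k-1})-Ku_k-c\,\nabla f(x_k),\qquad x_k=c^\top u_k,\qquad u_{-1}=u_0=\mathbf e\,x_0.\tag{6}$$

We call (6) an *$m$-body variational method*. For $m=1$ it is HB. By Proposition 2.3 with $\pi_k=\beta^{-k}$, NAG with constant momentum is an instance with $m=\infty$. The worst-case convergence factor of (6) is
$$\rho=\sup_{f\in\mathcal F_{\mu,L},\ x_0}\ \limsup_{k\to\infty}\|x_k-x^*\|^{1/k}.$$
Let $\rho_m$ be the infimum of $\rho$ over all $m$-body variational methods, whose parameters may depend on $\mu$ and $L$. Our main result is the following.

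**Theorem 4.1.** *For all $m\ge1$ and $\kappa>1$,*
$$\frac1{160}\min\Big\{\frac m\kappa,\frac1{\sqrt\kappa}\Big\}\ \le\ 1-\rho_m\ \le\ 1024\min\Big\{\frac m\kappa,\frac1{\sqrt\kappa}\Big\}.\tag{7}$$
*More precisely:*

*(a) Every $m$-body variational method satisfies*
$$1-\rho\le\min\Big\{\frac{256\,m}{(\sqrt\kappa-1)^2},\ \frac2{\sqrt\kappa+1}\Big\}.$$

*(b) If $m\le2\sqrt\kappa$ and $\delta=m/(160\kappa)$, an explicit $m$-body variational method satisfies*
$$\|x_k-x^*\|\le128\,\kappa\,\delta^{-2}(1-\delta)^k\,\|x_0-x^*\|$$
*for all $f\in\mathcal F_{\mu,L}$, all $x_0$ and all $k$.*

Part (a) gives the right inequality in (7), which is trivial for $\kappa<4$. Part (b) gives the left one: if $m>2\sqrt\kappa$, use $\lfloor2\sqrt\kappa\rfloor$ bodies and leave the others uncoupled. The two parts are proved in Appendices A.5 and A.6, using the following description of a method.

**Spectral bands.** Diagonalizing $M$ and $K$ simultaneously gives
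$$P(\zeta):=c^\top(K-\zeta M)^{-1}c=\sum_{j=1}^{m'}\frac{w_j}{\nu_j-\zeta},\qquad w_j>0,\quad0=\nu_1<\dots<\nu_{m'},\quad m'\le m.$$
The pole at zero is present because $K\mathbf e=0$ and $c^\top\mathbf e\neq0$. Set $\nu_{m'+1}=\infty$. Since $P$ increases between its poles, for $\lambda>0$ the function $1+\lambda P$ has exactly one zero in each interval $(\nu_j,\nu_{j+1})$, and this zero increases with $\lambda$. Call it $p_j$ for $\lambda=\mu$ and $q_j$ for $\lambda=L$. Then $0<p_1<q_1<p_2<\dots<q_{m'}$, and
$$R(\zeta):=\frac{1+LP(\zeta)}{1+\mu P(\zeta)}=\prod_j\frac{q_j-\zeta}{p_j-\zeta},\qquad\prod_j\frac{q_j}{p_j}=R(0)=\kappa.\tag{8}$$

We call the intervals $(p_j,q_j)$ *bands* and denote their union by $E$. For $\zeta=t-iy$ with $y>0$ we have $R(\zeta)=\exp\int_Edp/(p-\zeta)$. Hence
$$-R(\zeta)=|R(\zeta)|e^{i\theta},\qquad\theta=\int_{\mathbb R\setminus E}\frac{y\,dp}{(p-t)^2+y^2}\in(0,\pi).\tag{9}$$
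Geometrically, $\theta$ is the angle that the gaps $\mathbb R\setminus E$ subtend at $\zeta$.

This explains the trade-off. By (8), a fast method needs bands of large total length. By (9) and Theorem 3.1, a convergent method must interrupt them with frequent gaps. Each additional body provides at most one more gap.

**Remark 4.1.1 (Comparison with the state of the art).** For $m=1$, the order in (7) is due to Goujaud et al. [2023], and Hernanz [2026] showed that $1-\rho_1\sim8/\kappa$. Pasechnyuk-Vilensky and Takáč [2026b] characterize the rate of a given stationary linear method by a spectral feasibility problem, and study families with fixed memory as $\kappa\to\infty$. Theorem 4.1 optimizes over all coefficients and lets the memory grow with $\kappa$. To our knowledge, both the limitation and the linear speed-up in $m$ are new.

**Remark 4.1.2 (Positivity matters).** The condition $M\succ0$ is the strict Legendre condition of a least action principle. If indefinite matrices are allowed, the limit $\beta=0$ of (6) contains NAG with constant momentum $\vartheta\in(0,1)$. Indeed, take $c=(1,1)$, $\mathbf e=(1,0)$, $M=\frac{1-\vartheta}{s}\operatorname{diag}(1,-\vartheta^{-2})$ and $K=\operatorname{diag}(0,(1-\vartheta)M_{22})$.

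## 5 Extension to Vanishing Damping

On $\mathcal F_L$, the usual Lagrangian carries the weight $t^3$ in place of an exponential. In (6), this replaces $\beta$ by a sequence such as $k/(k+3)$. We assume $K\prec4M$, the usual step-size restriction for the springs alone. The next theorem is proved in Appendix A.7.

**Theorem 5.1.** *Let $K\prec4M$. In (6), replace $\beta$ by a nondecreasing sequence $\beta_k\in[0,1)$ with $\beta_k\to1$ and $\sum_k(1-\beta_k)=\infty$. Then, for every $L>0$, there are a strongly convex $f\in\mathcal F_L$ and $x_0$ for which $x_k$ does not converge to $x^*$.*

Since $L$ is arbitrary, no constant step-size is small enough. With the same schedule $k/(k+3)$, NAG attains $\mathcal O(1/k^2)$ on all of $\mathcal F_L$.

**Remark 5.1.1 (Limitations).** The constants in Theorem 4.1 are not optimized. The dimension of our counterexamples depends on the method, and they need not be twice differentiable. We do not treat arbitrary parameter schedules or non-quadratic kinetic energies. Theorem 2.1 concerns Lagrangians defined for all states and all $t\in\mathbb T$.

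## 6 Related Work

França et al. [2020] showed that HB is conformally symplectic for the standard symplectic form, while NAG is not. Campos et al. [2023] derived HB from a discrete Lagrangian and NAG from a forced one. Maskan et al. [2023, 2025] developed the forced viewpoint for HR-ODEs.

Whether a given ODE has a Lagrangian is the classical inverse problem of the calculus of variations [Douglas, 1941], and our proof of Theorem 2.1 starts from its Helmholtz conditions. Separability also arises when a conservative system has two quadratic Lagrangians [Scomparin, 2026]. Representing friction by a string or a bath of oscillators goes back to Lamb [1900] and Caldeira and Leggett [1983]. Section 2.2 adapts this idea to the gradient correction.

Lessard et al. [2016] found a cycle of HB with Polyak's tuning. The non-acceleration theorem has since been extended to dimension one [Fotopoulos et al., 2026], and Ma and Zhang [2026] gave a lower bound for predetermined schedules on $\mathcal F_L$. Orvieto [2026] obtained faster rates for HB under bounds on higher derivatives and on the initial error. These results concern a single body.

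Our convergence proof uses the weighted off-by-one inequality of Lessard et al. [2016], an instance of the multipliers of Zames and Falb [1968]. Theorem 3.1 is related to the phase limitations of these multipliers [Wang et al., 2017; Zhang et al., 2020].

## 7 Conclusion

Nesterov's method obeys an unforced variational principle with infinitely many degrees of freedom. A large number of them is necessary: in the uniformly damped mechanical class, $m$ bodies improve on gradient descent by a factor of order $\min\{m,\sqrt\kappa\}$ and no more. In this sense, the external force in an HR-ODE does the work of order $\sqrt\kappa$ hidden bodies.

Several questions remain. One is the limit of $\kappa(1-\rho_m)$ for fixed $m\ge2$. Others are whether the lower bound holds in a fixed dimension, and whether it extends to Bregman kinetic energies.

## A Appendix

### A.1 Proof of Theorem 2.1

In the variables $(X,\dot X+\sqrt s\nabla f(X))$, equation (1) is globally Lipschitz, locally uniformly in time. So every solution exists on all of $\mathbb T$. Fix one, and put
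$$H=\nabla^2f(X),\qquad\Gamma=\tfrac12(\gamma I+\sqrt sH),\qquad\Sigma=\sqrt s\dot H+bH.$$
These matrices are symmetric, and the linearization of (1) is $\ddot y+2\Gamma\dot y+\Sigma y=0$.

**Helmholtz conditions.** Let $A=\mathcal L_{\dot X\dot X}$, $B=\mathcal L_{\dot XX}$ and $C=\mathcal L_{XX}$ along the solution. The linearized Euler-Lagrange equation is
$$A\ddot y+(\dot A+B-B^\top)\dot y+(\dot B-C)y=0.$$
The two linear equations have the same solutions, so $\dot A+B-B^\top=2A\Gamma$ and $\dot B-C=A\Sigma$. Taking symmetric and antisymmetric parts gives
$$\dot A=A\Gamma+\Gamma A,\qquad B-B^\top=[A,\Gamma],\qquad\tfrac d{dt}[A,\Gamma]=[A,\Sigma].$$
Since $[\dot A,\Gamma]=[A,\Gamma^2]$, the matrix $A$ commutes with $\Sigma-\dot\Gamma-\Gamma^2$. So does $G=A^{-1}$, which satisfies $\dot G=-\Gamma G-G\Gamma$. Therefore
$$\tfrac d{dt}[G,\Gamma]=[G,\dot\Gamma-\Gamma^2]=[G,2\dot\Gamma-\Sigma]=-b\,[G,H].$$
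That is, $N=[G,H]$ solves $\dot N=-(2b/\sqrt s)N$.

**Backward growth.** We have $\|\dot G\|\le(\gamma+\sqrt sL)\|G\|$ and $\|N\|\le2L\|G\|$. For $t<t_0$, Grönwall's inequality gives
$$\|N(t_0)\|\le2L\|G(t_0)\|\exp\Big(-\int_t^{t_0}\big(2b/\sqrt s-\gamma-\sqrt sL\big)\Big).$$
The integrand equals $2/\sqrt s-\sqrt sL>0$ for (SC), and this constant plus $3/t$ for (C). In both cases the integral tends to $+\infty$ as $t\to\inf\mathbb T$. Thus $N\equiv0$.

**Commutation.** Now $G$ and $\dot G=-2\Gamma G$ commute with $H$. Differentiating $[G,H]=0$ gives $[G,\dot H]=0$, so $G$ commutes with $J=[H,\dot H]$. Differentiating once more gives $\sqrt s\,JG=[G,\ddot H]$. Hence
$$\sqrt s\operatorname{tr}(J^\top J)=\operatorname{tr}(J^\top G\ddot HG^{-1})-\operatorname{tr}(J^\top\ddot H)=0.$$
The initial position and velocity were arbitrary, which proves the first claim.

**Separability.** Take a ball on which the number of distinct eigenvalues $\lambda_j$ of $H=\nabla^2f$ is maximal. The spectral projections $\Pi_j$ are smooth there. Let a prime denote any directional derivative. For $j\ne l$,
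$$(\lambda_l-\lambda_j)\Pi_j\Pi_l'=\Pi_jH'\Pi_l=0,$$
because $H'$ commutes with $H$. So $\Pi_l'=\Pi_l\Pi_l'$, and by transposition $\Pi_l'=\Pi_l'\Pi_l$. Differentiating $\Pi_l=\Pi_l^2$ now gives $\Pi_l'=2\Pi_l'$, so the projections are constant. Thus $\nabla^2f$ is diagonal on the ball in a fixed orthonormal basis. If $f$ is analytic, this holds everywhere, and $f$ is separable.

**Converse.** For separable $f$, equation (1) splits into scalar equations $\ddot x=F(t,x,v)$, with $v=\dot x$. For each of them we use the classical last-multiplier construction. Set $g=\exp(-\int_{t_0}^tF_v)$, integrating along the solution through $(t,x,v)$. Then $g$ is smooth and positive, and $g_t+vg_x+(gF)_v=0$.

Let $\ell=\int_0^v(v-w)g(t,x,w)\,dw$. By the last identity, $U=gF+\ell_{vt}+v\ell_{vx}-\ell_x$ does not depend on $v$. The Lagrangian $\ell+\int_0^xU$ has Euler-Lagrange expression $g\,(\ddot x-F)$. Summing over the coordinates completes the proof. ∎

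### A.2 Proof of Theorem 2.2

Varying $Y$, the interior of the string, and its endpoint gives, respectively,
$$\ddot Y+\gamma\dot Y+b_0\nabla f(X)=0,\qquad Z(\phi_{tt}-\phi_{\sigma\sigma})+Z'(\phi_t+\phi_\sigma)=0,\qquad\phi_\sigma(t,0)=\sqrt s\,\nabla f(X),$$
where $Z$ and $Z'$ are evaluated at $t-\sigma$. By the second equation, $\psi=\phi_t+\phi_\sigma$ solves $(\partial_t-\partial_\sigma)\psi=-(Z'/Z)\psi$. Every characteristic $t+\sigma=\text{const}$ meets the line $t=t_0$, where $\psi=0$. So $\psi\equiv0$.

The third equation then gives $\phi_t(t,0)=-\sqrt s\nabla f(X)$, that is, $\dot Y=\dot X+\sqrt s\nabla f(X)$. Substituting in the first equation yields (1).

Conversely, let $X$ solve (1). Put $w(t)=-\sqrt s\int_{t_0}^t\nabla f(X)$, and extend $w$ to a $C^2$ function that vanishes for $t\le t_0-1$. Then $Y=X-w$ and $\phi(t,\sigma)=w(t-\sigma)$ satisfy all three equations, and $\psi=0$. ∎

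### A.3 Proof of Proposition 2.3

Write $g_k=\nabla f(r_k+\phi_{k,0})$ and $\psi_{k,j}=\phi_{k,j+1}-\phi_{k-1,j}$. Stationarity in $r_k$, in $\phi_{k,0}$, and in $\phi_{k,j}$ for $j\ge1$ gives
$$r_{k+1}-r_k=\beta_k(r_k-r_{k-1}-sg_k),$$
$$\pi_k(\phi_{k+1,0}-\phi_{k,0}+sg_k)=\pi_{k-1}\psi_{k,0},\qquad\pi_{k-j}\psi_{k+1,j-1}=\pi_{k-j-1}\psi_{k,j}.$$
These equations determine the variables at time $k+1$, and only finitely many of them are nonzero. Since $\psi_{0,j}=0$, all $\psi_{k,j}$ vanish. Thus $\phi_{k+1,0}=\phi_{k,0}-sg_k$.

Set $y_k=r_{k-1}+\phi_{k,0}$. Then $y_0=x_0$, $y_{k+1}=x_k-sg_k$, and
$$x_{k+1}-y_{k+1}=r_{k+1}-r_k=\beta_k(y_{k+1}-y_k).\qquad∎$$

### A.4 Proof of Theorem 3.1

**A periodic configuration.** For an odd prime $N$, let $S_N=S\cap\frac{2\pi}N\mathbb Z$, and let $d$ be its cardinality. Since $d/N\to|S|/(2\pi)$, we can fix $N$ with $d/N>\tau$. Put $\alpha_\omega=|\operatorname{Re}R_\omega|^{-1/2}$, and define vectors in $\mathbb C^d$, indexed by $\omega\in S_N$:
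$$\eta_k=(\alpha_\omega e^{ik\omega}),\qquad\tilde x_k=(\alpha_\omega x_k^\omega),\qquad\xi_k=(L-\mu)\tilde x_k-\eta_k,\qquad\xi_k^\infty=(-R_\omega\alpha_\omega e^{ik\omega}).$$
By (5), $\xi_k-\xi_k^\infty\to0$.

Let $j=k-l$ be nonzero modulo $N$, and set $\sigma_\omega=|\sin(j\omega/2)|$. Then
$$\langle\eta_k-\eta_l,\xi_k^\infty\rangle\ge\sum_{\omega\in S_N}\big(1-\cos j\omega-\tau|\sin j\omega|\big)\ge2\sum_{\omega\in S_N}\sigma_\omega(\sigma_\omega-\tau).$$
Write $\omega=2\pi r/N$ with $1\le r<N/2$, and let $r'$ be the distance from $jr$ to $N\mathbb Z$. Because $N$ is prime, the numbers $r'$ are distinct positive integers below $N/2$. Also $\sigma_\omega=\sin(\pi r'/N)\ge2r'/N$. So the mean $\bar\sigma$ of the $\sigma_\omega$ is at least $(d+1)/N>\tau$. By Cauchy-Schwarz, the right side above is at least $2d\bar\sigma(\bar\sigma-\tau)>0$.

The sequences $\eta_k$ and $\xi_k^\infty$ are $N$-periodic. Consequently there is $k_0$ such that
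$$\langle\eta_k-\eta_l,\xi_k\rangle\ge0\qquad\text{for all }k\ge k_0\text{ and all }l\ge0.\tag{10}$$

**The initial steps.** Let $y_k$ be the iterates of (4) on $\lambda y^2/2$ from $y_0=1$. Each $y_k$ is a polynomial in $\lambda$ of degree exactly $k$. Avoiding a countable set, choose $\lambda\in(\mu,L)$ so that the $y_k$ are nonzero and pairwise distinct. If $y_k\not\to0$, we are done. Otherwise $\inf_{l\ne k}|y_k-y_l|>0$ for each $k$.

For $\varepsilon>0$, put $\chi=(\lambda-\mu)(L-\lambda)$ and
$$X_k=(y_k,\varepsilon\tilde x_k),\qquad V_k=\big((\lambda-\mu)y_k,\varepsilon\eta_k\big),\qquad U_k=\big((L-\lambda)y_k,\varepsilon\xi_k\big),$$
$$\Psi_k=\tfrac\chi2y_k^2+\varepsilon^2\langle\eta_k,\xi_k\rangle.$$
Then $U_k+V_k=(L-\mu)X_k$, and
$$\Psi_k-\Psi_l-\langle V_l,U_k-U_l\rangle=\tfrac\chi2(y_k-y_l)^2+\varepsilon^2\langle\eta_k-\eta_l,\xi_k\rangle.$$
By (10), this is nonnegative for $k\ge k_0$. For the finitely many $k<k_0$, it is nonnegative for all $l$ once $\varepsilon$ is small enough.

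**The objective.** We finish with the usual convex interpolation argument [Taylor et al., 2017]. All the data are bounded, so
$$\Psi(U)=\sup_l\{\Psi_l+\langle V_l,U-U_l\rangle\}$$
is a finite convex function on $\mathbb R^{2d+1}$, with $V_k\in\partial\Psi(U_k)$. Its Moreau envelope $\Phi(Y)=\min_U\{\Psi(U)+\frac12\|Y-U\|^2\}$ is convex and 1-smooth, and $\nabla\Phi(U_k+V_k)=V_k$. Hence
$$f(X)=\tfrac\mu2\|X\|^2+\frac{\Phi((L-\mu)X)}{L-\mu}$$
belongs to $\mathcal F_{\mu,L}$ and satisfies $\nabla f(X_k)=\mu X_k+V_k$.

By (5) and induction, $X_k$ is the trajectory of (4) on $f$ from $X_0=(1,0)$. If it converged, so would $V_k$. This is impossible, because $\eta_k$ is periodic and not constant. ∎

### A.5 Proof of Theorem 4.1(a)

We may assume $\delta:=1-\rho>0$. The sequence $u_k-\mathbf e\,x_0$ obeys the linear recursion in (6) with zero initial data. So the method has the form (4), with $h_{k,k-1}=c^\top M^{-1}c>0$. Writing $\hat x(z)=\sum_{k\ge0}x_kz^{-k}$ and $g_k=\nabla f(x_k)$, we obtain
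$$\hat x=\frac{z}{z-1}x_0-P(\zeta(z))\,\hat g,\qquad\zeta(z)=1+\beta-z-\beta/z.\tag{11}$$

**Step 1: quadratics.** On $f=\lambda x^2/2$, equation (11) gives $\hat x=zx_0/\big((z-1)(1+\lambda P)\big)$. Its poles must lie in $|z|\le\rho$. Taking $\lambda=\mu$ and $\lambda=L$, we see that for every band endpoint $p$, both roots of
$$z^2-(1+\beta-p)z+\beta$$
have modulus at most $\rho$. Hence $\beta\le\rho^2$, and this polynomial is nonnegative at $\pm\rho$ and positive at $-1$. This yields
$$p_1\ge(1-\rho)(1-\beta/\rho),\qquad q_{m'}\le(1+\rho)(1+\beta/\rho),\qquad q_{m'}<2(1+\beta).$$
By (8) and $\beta/\rho\le\rho$,
$$\kappa\le\frac{q_{m'}}{p_1}\le\Big(\frac{1+\rho}{1-\rho}\Big)^2,$$
which is the bound $\delta\le2/(\sqrt\kappa+1)$. Since $\beta/\rho\le\sqrt\beta$, we also have
$$p_1\ge\delta(1-\beta)/2.\tag{12}$$

**Step 2: the bands are long.** On the unit circle,
$$\zeta(e^{i\omega})=t(\omega)-i(1-\beta)\sin\omega,\qquad t(\omega)=(1+\beta)(1-\cos\omega).$$
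By Step 1, there are $0<\omega_j^-<\omega_j^+<\pi$ with $t(\omega_j^-)=p_j$ and $t(\omega_j^+)=q_j$. Put
$$W=\sum_j(\omega_j^+-\omega_j^-)<\pi,\qquad\epsilon=\frac{1-\beta}{1+\beta}.$$
Let $\kappa_j=\prod_{l\le j}q_l/p_l$, so that $\kappa_0=1$ and $\kappa_{m'}=\kappa$. The bands are disjoint, so $p_j\ge p_1\kappa_{j-1}$. Therefore
$$\sum_j(\sqrt{q_j}-\sqrt{p_j})\ge\sqrt{p_1}\sum_j(\sqrt{\kappa_j}-\sqrt{\kappa_{j-1}})=\sqrt{p_1}\,(\sqrt\kappa-1).$$
The function $\sqrt{t(\omega)}=\sqrt{2(1+\beta)}\sin(\omega/2)$ has derivative at most $\sqrt{(1+\beta)/2}$. Together with (12), this gives
$$W^2\ge\delta\epsilon(\sqrt\kappa-1)^2.\tag{13}$$

**Step 3: convergence limits their length.** By (11), the sequence (5) is the output of the causal filter
$$-\frac{P}{1+\mu P}=\frac{1-R}{L-\mu}$$
with input $e^{ik\omega}$. By Step 1, the poles of this filter lie in $|z|<1$. So the response exists and equals $R(\zeta(e^{i\omega}))$.

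Let $\omega\in(\omega_j^-,\omega_j^+)$. Concavity of the sine on $[0,\pi]$ gives
$$|t(\omega)-t(\omega_j^\pm)|\ge\tfrac12(1+\beta)\,|\omega-\omega_j^\pm|\sin\omega.$$
Enlarging the domain of integration in (9) to the complement of $(p_j,q_j)$, we get
$$\theta\le(1-\beta)\sin\omega\Big(\frac1{t(\omega)-p_j}+\frac1{q_j-t(\omega)}\Big)\le2\epsilon\Big(\frac1{\omega-\omega_j^-}+\frac1{\omega_j^+-\omega}\Big).$$
Let $S$ consist of the points of these intervals at distance at least $W/(4m)$ from both endpoints. There are at most $m$ intervals, so $|S|\ge W/2$. On $S$ we have $\theta\le\theta_0:=16\epsilon m/W$.

Suppose that $W^2>256\epsilon m$. Then $\theta_0<W/16<\pi/4$, and
$$2\pi\tan\theta_0\le8\theta_0<W/2\le|S|.$$
Theorem 3.1 with $\tau=\tan\theta_0$ produces a trajectory that does not converge to $x^*$, contradicting $\rho<1$. Hence $W^2\le256\epsilon m$, and (13) gives $\delta\le256m/(\sqrt\kappa-1)^2$. ∎

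### A.6 Proof of Theorem 4.1(b)

**Step 1: the method.** We design for the wider parameters $\bar\mu=\mu/2$, $\bar L=2L$ and $\bar\kappa=4\kappa$. Then $m^2\le\bar\kappa$ and $\delta=m/(40\bar\kappa)\le1/80$. Set
$$\varrho=1-\delta,\qquad\beta=\varrho^3,\qquad D=\frac7{1600\bar\kappa}.$$
We will use
$$mD=\frac{7\delta}{40},\qquad7\delta^2=\frac{m^2D}{\bar\kappa}\le D,\qquad m^2D\le\frac7{1600}.\tag{14}$$
Define the bands by
$$q_j=j^2D\quad(1\le j\le m),\qquad p_1=7\delta^2\big(1+\tfrac1m\big)^{1-m},\qquad p_j=\big(1+\tfrac1m\big)q_{j-1}\quad(2\le j\le m).$$
Then $\frac52\delta^2<p_1<q_1<\dots<p_m<q_m<1$ and $\prod_jq_j/p_j=\bar\kappa$.

Let $R(\zeta)=\prod_j(q_j-\zeta)/(p_j-\zeta)$. Its partial fraction expansion is
$$R(\zeta)=1+(\bar L-\bar\mu)\sum_j\frac{c_j^2}{p_j-\zeta},\qquad c_j^2:=\frac{q_j-p_j}{\bar L-\bar\mu}\prod_{l\ne j}\frac{q_l-p_j}{p_l-p_j}>0.$$
This defines $c$, with $c_j>0$. With $\Lambda=\operatorname{diag}(p_j)$, take
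$$M=I,\qquad K=\Lambda-\bar\mu cc^\top,\qquad\mathbf e=\bar\mu\Lambda^{-1}c.$$
The identity $R(0)=\bar\kappa$ says that $\bar\mu c^\top\Lambda^{-1}c=1$. Hence $c^\top\mathbf e=1$ and $K\mathbf e=0$, and $K\succeq0$ by Cauchy-Schwarz. So this is an $m$-body variational method.

**Step 2: a phase inequality.** Let $T(z)=(1-\varrho^2/z)R(\zeta(z))$, with $\zeta(z)$ as in (11). We claim that
$$\operatorname{Re}T(z)\ge0\qquad\text{for }|z|=\varrho.\tag{15}$$
We have $(1-\sqrt\beta)^2\le\frac94\delta^2<p_j<1$. So the solutions of $\zeta(z)=p_j$ have modulus $\sqrt\beta$, and all poles of $T$ lie in $|z|<\varrho$. By symmetry and continuity, it suffices to treat $z=\varrho e^{i\omega}$ with $0<\omega<\pi$. There $\zeta=t-iy$, with
$$y=\varrho\delta\sin\omega,\qquad t=t_*+\varrho(1+\varrho)(1-\cos\omega),\qquad t_*=(1+\varrho)\delta^2<p_1.$$

Let $\alpha=\arg(1-\varrho e^{-i\omega})\in(0,\pi/2)$. By (9), $\arg T=\alpha+\theta-\pi<\pi/2$. So (15) follows once we show that $\theta\ge\pi/2-\alpha$.

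The factorization $t_*-\zeta=\varrho(e^{i\omega}-1)(1-\varrho e^{-i\omega})$ shows that the half-line $(-\infty,t_*]$ subtends the angle
$$\pi-\arg(t_*-\zeta)=\pi/2-\alpha-\omega/2.$$
It remains to find another gap that subtends at least $\omega/2$. If $t\ge q_m$, the gap $[q_m,\infty)$ subtends at least $\pi/2$, which is enough.

Otherwise, choose $j\le m$ with $(j-1)^2D\le t<j^2D$. The gap $[q_j,(1+1/m)q_j]$ has length $j^2D/m$, and all its points are within $3jD$ of $t$. Moreover, by (14),
$$y^2\le2\varrho^2\delta^2(1-\cos\omega)\le\delta^2t\le j^2D^2/7.$$
So this gap contributes to (9) at least
$$\frac{j^2D}m\cdot\frac y{(9+\frac17)j^2D^2}=\frac{7y}{64mD}=\frac58\varrho\sin\omega.$$
Finally, $1-\cos\omega\le t<7/1600$ gives $\omega<0.1$, so $\frac58\varrho\sin\omega\ge\omega/2$. This proves (15).

**Step 3: the linear part.** Translate so that $x^*=0$ and $f(0)=0$. Put
$$h=f-\tfrac{\bar\mu}2\|\cdot\|^2,\qquad\eta_k=\nabla h(x_k),\qquad\xi_k=(\bar L-\bar\mu)x_k-\eta_k.$$
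The method reads $u_{k+1}=((1+\beta)I-\Lambda)u_k-\beta u_{k-1}-c\,\eta_k$. Let $x_k^\circ$ be its output when $\eta$ is replaced by zero. Then $\hat\xi=(\bar L-\bar\mu)\hat x^\circ-R\hat\eta$. With the conventions $\xi_{-1}=x^\circ_{-1}=0$, this gives
$$\xi_k-\varrho^2\xi_{k-1}=d_k-(T\eta)_k,\qquad d_k=(\bar L-\bar\mu)(x_k^\circ-\varrho^2x_{k-1}^\circ),\tag{16}$$
where $T$ acts as a causal filter.

Let $U_k$ be the Chebyshev polynomials of the second kind, and set $\tau_j=(1+\beta-p_j)/(2\sqrt\beta)\in[-1,1]$. Solving the diagonal recursion gives, for $k\ge0$,
$$x_k^\circ=\beta^{k/2}\sum_jc_j\mathbf e_j\big(U_k(\tau_j)-\sqrt\beta\,U_{k-1}(\tau_j)\big)x_0.$$
The weights $c_j\mathbf e_j$ are positive and sum to one, and $|U_k|\le k+1$ on $[-1,1]$. Hence $\varrho^{-k}\|x_k^\circ\|\le(2k+1)\varrho^{k/2}\|x_0\|$. Since $\sum_k(2k+1)\varrho^{k/2}\le8/\delta^2$, we get
$$\sum_{k\ge0}\varrho^{-k}\|d_k\|\le32L\delta^{-2}\|x_0\|.\tag{17}$$

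**Step 4: convexity.** A convex $\ell$-smooth function $h$ satisfies [Nesterov, 2004, Theorem 2.1.5]
$$h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac1{2\ell}\|\nabla h(x')-\nabla h(x)\|^2.$$
Put $\Psi_k=(\bar L-\bar\mu)h(x_k)-\frac12\|\eta_k\|^2$ and $\Psi_{-1}=0$. Apply the inequality with $\ell=\bar L-\bar\mu$ and $x=x_k$, taking for $x'$ the previous iterate and then the origin. This gives
$$\Psi_k-\Psi_{k-1}\le\langle\eta_k,\xi_k-\xi_{k-1}\rangle,\qquad\Psi_k\le\langle\eta_k,\xi_k\rangle.$$
For $k=0$, the two statements coincide by our conventions. Adding them with weights $\varrho^2$ and $1-\varrho^2$ yields
$$\Psi_k-\varrho^2\Psi_{k-1}\le\langle\eta_k,\xi_k-\varrho^2\xi_{k-1}\rangle.$$

Multiply by $\varrho^{-2k}$ and sum over $k\le N$. By (15), causality, and Parseval's identity for the sequence $\varrho^{-k}\eta_k$ truncated at $N$, we have $\sum_{k\le N}\varrho^{-2k}\langle\eta_k,(T\eta)_k\rangle\ge0$. So (16) gives
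$$\varrho^{-2N}\Psi_N\le\sum_{k\le N}\varrho^{-2k}\langle\eta_k,d_k\rangle.$$

The function $h$ is in fact $(L-\bar\mu)$-smooth and $\mu/2$-strongly convex, with minimum value zero at the origin. Hence $\|\eta_k\|\le L\|x_k\|$ and $\frac12\|\eta_N\|^2\le(L-\bar\mu)h(x_N)$. It follows that $\Psi_N\ge Lh(x_N)\ge\frac{L\mu}4\|x_N\|^2$.

Let $B_N=\max_{k\le N}\varrho^{-k}\|x_k\|$. Using (17), we obtain
$$\tfrac{L\mu}4\,\varrho^{-2N}\|x_N\|^2\le32L^2\delta^{-2}\|x_0\|\,B_N.$$
This holds for every $N$, and $B_N$ is nondecreasing. Therefore $B_N\le128\kappa\delta^{-2}\|x_0\|$. ∎

### A.7 Proof of Theorem 5.1

The method has the form (4). Change coordinates so that $M=I$. Decrease $L$ until $K+Lcc^\top\prec4I$, and put $\mu=L/2$. The $q_j$ are eigenvalues of $K+Lcc^\top$, so all band endpoints lie in $(0,4)$. Let
$$S=\{\omega\in(0,\pi):\ t:=2-2\cos\omega\in(p_1,q_1)\}.$$
We show that the response at $\omega\in S$ is $R(t)$. This number is real and negative by (8), so Theorem 3.1 then applies with $\tau=0$.

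The Sherman-Morrison formula gives
$$c^\top(K+\mu cc^\top-\zeta I)^{-1}c=\frac{P}{1+\mu P}=\sum_j\frac{w_j'}{p_j-\zeta}$$
for some weights $w_j'$. Diagonalizing $K+\mu cc^\top$ shows that the sequence (5) equals $-\sum_jw_j'v_k(p_j)$, where $v_k=v_k(p)$ solves
$$v_{k+1}=(1+\beta_k-p)v_k-\beta_kv_{k-1}+e^{ik\omega},\qquad v_{-1}=v_0=0.$$
So it suffices to prove that $e^{-ik\omega}v_k\to1/(p-t)$ for $p\in(0,4)$ with $p\ne t$.

The vector $V_k=e^{-ik\omega}(v_k,v_{k-1})^\top$ satisfies
$$V_{k+1}=e^{-i\omega}\big(A_kV_k+(1,0)^\top\big),\qquad A_k=\begin{pmatrix}1+\beta_k-p&-\beta_k\\1&0\end{pmatrix}.$$
The limit of $A_k$ has two distinct non-real eigenvalues, and both differ from $e^{i\omega}$. So for large $k$, the eigenvalues of $A_k$ have modulus $\sqrt{\beta_k}$. Moreover, an invertible eigenvector matrix $Q_k$ and the fixed point $\bar V_k=(e^{i\omega}I-A_k)^{-1}(1,0)^\top$ are smooth functions of $\beta_k$ near $1$.

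Put $\Delta_k=\beta_{k+1}-\beta_k$ and $\varepsilon_k=\|Q_k^{-1}(V_k-\bar V_k)\|$. For a constant $C$ and all large $k$,
$$\varepsilon_{k+1}\le(1+C\Delta_k)\sqrt{\beta_k}\,\varepsilon_k+C\Delta_k.$$
Since $\sum\Delta_k<\infty$ and $\sum(1-\beta_k)=\infty$, it follows that $\varepsilon_k\to0$. The first component of $\bar V_k$ tends to $1/(p-t)$, as required. ∎
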